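# Exact Markov Models of Reversible Conformational Dynamics using Fuzzy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy Perron Cluster analysis describes $s$ conformations by membership functions in the span of the $s$ dominant eigenvectors of a transition matrix $T$. The resulting coarse matrix has the correct eigenvalues, but it may have negative entries. We show that for reversible chains this defect can be removed exactly, at a lag governed by the discarded eigenvalues.

Let $T$ be a finite reversible chain whose $d$-step transition density lies between $e^{-K}$ and $e^{K}$, where $K\ge1$. For every $s$ and every even lag $n\ge CK^{10}\big(d+(1-|\lambda_{s+1}|)^{-1}\big)$, the rank $s$ spectral truncation of $T^n$ factorizes through $s$ membership functions. The coarse matrix is then stochastic and reversible, has the eigenvalues $\lambda_1^n,\dots,\lambda_s^n$, and attains the smallest error of any approximation of rank $s$. The constant $C$ is universal, and no gap between $\lambda_s$ and $\lambda_{s+1}$ is assumed. Examples show that $K^{10}$ cannot be replaced by $o(K)$.

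**Keywords.** conformational dynamics, fuzzy sets, Markov state models, intertwining, nonnegative rank, completely positive matrices.

## 1 Introduction

The purpose of conformational analysis is to replace a large Markov chain by a small one whose states are conformations. Crisp clusters give a stochastic coarse matrix, but in general they distort the slow eigenvalues. Weber and Galliat [18] proposed to use membership functions taken from the Perron eigenspace, and this idea became the method PCCA+ [3]. Since that space is invariant, the slow eigenvalues are preserved. However, the entries of the coarse matrix need not be probabilities [9].

This paper asks when both properties can be had together. That is easy after the whole chain has equilibrated, but such a model says nothing about conformational changes. We prove that, for a reversible chain with two-sided density bounds, it suffices to wait for the *discarded* modes, up to a factor polynomial in the logarithm of these bounds. The retained modes may be far slower, and their number may be arbitrarily large.

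Section 2 states the problem and reviews earlier work. Section 3 contains the main theorem and its consequences. In section 4 we construct an approximate solution with the right number of clusters, and in section 5 we make it exact. Section 6 gives an application and lower bounds.

## 2 Conformational analysis

**Transfer operator.** Let $T$ be a stochastic matrix on a set $\Omega$ of $m$ states, reversible with respect to a probability vector $\pi>0$. We write $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, denote the associated norm by $\|\cdot\|$, and put $\langle f\rangle=\langle f,\mathbb 1\rangle$.

Let $\varphi_1=\mathbb 1,\varphi_2,\dots,\varphi_m$ be orthonormal eigenvectors, with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_m|$, and set $\lambda_{m+1}=0$. The transition densities are
$$p_n(x,y)=\frac{T^n(x,y)}{\pi(y)}=\sum_j\lambda_j^n\varphi_j(x)\varphi_j(y).$$
Our assumption is that, for some integer $d\geq1$ and some $K\ge1$,
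$$e^{-K}\le p_d(x,y)\le e^{K}\qquad\text{for all }x,y. \tag{1}$$
The same bounds then hold for all $p_n$ with $n\ge d$. Every irreducible aperiodic chain satisfies (1) for some $d$ and $K$.

**Perron eigenspace.** Fix any $s\le m$. Let
$$I_T=\operatorname{span}\{\varphi_1,\dots,\varphi_s\},\qquad \gamma=1-|\lambda_{s+1}|.$$
Let $\Pi$ be the orthogonal projection onto $I_T$, and $\Pi_1$ the one onto the constants. Following [18], a *complete system of membership functions* is a basis of $I_T$ consisting of nonnegative functions with sum $\mathbb 1$.

**Cluster problem.** We look for membership functions that factorize the truncated operator $T^n\Pi$ into two stochastic matrices of inner dimension $s$. The lag $n$ should not involve the global relaxation time $(1-|\lambda_2|)^{-1}$, which can be exponential in $K$.

**Approximate models.** Error bounds for crisp models are given by Sarich, Noé and Schütte [16], and for compression onto selected states by Fornace and Lindsey [5]. Noé et al. [13] approximate the truncated dynamics by a hidden Markov model when the conformations hardly overlap. Kitaev [7] and Li, Lin and Ragone [12] construct reduced models, also for quantum systems, when the propagator is almost idempotent. Their errors are powers of the idempotency defect. Here the truncation is represented without error, and almost idempotency is not assumed.

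**Exact models.** Avena, Castell, Gaudillière and Mélot [1] ask for exact solutions of the intertwining equation with small overlap. They obtain exact solutions on sufficiently long time scales, without a bound on that scale or on the overlap. Kurtz and Swanson [10] use eigenfunctions to couple a finite chain to a diffusion, and analyze the double well in detail.

In matrix theory, Beasley and Laffey [2] conjectured that the nonnegative rank of $A^2$ is at most the rank of $A$. This was refuted by Gillis and Glineur [6]. A qualitative relative of our problem is the theorem of Tikuisis [17] that finite dimensional cones with Riesz interpolation are increasing unions of simplicial cones.

## 3 Exact systems of membership functions

**Definition 3.1 (Exact system)** *Nonzero functions $\chi_1,\dots,\chi_s\in I_T$ with $\chi_i\ge0$ and $\sum_i\chi_i=\mathbb 1$ form an exact system at lag $n$ if*
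$$\sum_{j=1}^s\lambda_j^n\varphi_j(x)\varphi_j(y)=\sum_{i=1}^s\frac{\chi_i(x)\chi_i(y)}{\langle\chi_i\rangle}\qquad\text{for all }x,y. \tag{2}$$

Let $\chi$ be the $(m,s)$-matrix with columns $\chi_i$. Let $\rho$ be the $(s,m)$-matrix whose rows are the local equilibria $\chi_i\pi/\langle\chi_i\rangle$. Both matrices are stochastic, and (2) reads $T^n\Pi=\chi\rho$. The coarse matrix is
$$P=\rho\chi,\qquad P_{ij}=\frac{\langle\chi_i,\chi_j\rangle}{\langle\chi_i\rangle}.$$

**Lemma 3.2** *An exact system at an even lag $n$ has the following properties.*

- *(i) $P$ is stochastic and reversible, with eigenvalues $\lambda_1^n,\dots,\lambda_s^n$. If $\lambda_s\ne0$, the system is complete.*
- *(ii) $T^n\chi=\chi P$ and $\rho T^n=P\rho$.*
- *(iii) For $l\ge1$ we have $\|T^{nl}-\chi P^{l-1}\rho\|=|\lambda_{s+1}|^{nl}$. No operator of rank at most $s$ is closer to $T^{nl}$.*
- *(iv) $\langle\chi_i,\mathbb 1-\chi_i\rangle\le(1-\lambda_s^n)\langle\chi_i\rangle$ for every $i$.*

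**Proof:** (i). The matrix $(\langle\chi_i\rangle P_{ij})$ is symmetric, and $\rho\chi$ has the same nonzero eigenvalues as $\chi\rho$. If $\lambda_s\neq0$, then $\chi\rho$ has rank $s$.

(ii). Use $\Pi\chi=\chi$ and $\rho\Pi=\rho$.

(iii). We have $\chi P^{l-1}\rho=T^{nl}\Pi$, which is a best approximation by the Eckart–Young theorem.

(iv). $P$ is diagonally similar to a symmetric matrix with smallest eigenvalue $\lambda_s^n$. Hence $P_{ii}\ge\lambda_s^n$. $\square$

By (ii) and [4], the chain $T^n$, started in a mixture of the local equilibria, can be coupled to a label process that is exactly Markov with matrix $P$. In equilibrium, the frequency of the change $i\to j$ equals the overlap $\langle\chi_i,\chi_j\rangle$, which measures the transition states shared by the two conformations. By (iv), the conformations are nearly crisp whenever $n(1-|\lambda_s|)$ is small.

**Theorem 3.3** *There is a universal constant $C$ with the following property. Let $T$ be reversible and satisfy (1), let $1\le s\le m$, and put*
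$$n_0=CK^{10}\big(d+\gamma^{-1}\big).$$
*Then $I_T$ has an orthonormal basis $e_1,\dots,e_s$ such that $T^le_i>0$ for all $i$ and all $l\ge n_0/2$. For every even $n\ge n_0$, the functions*
$$\chi_i=\langle e_i\rangle\,T^{n/2}e_i \tag{3}$$
*form an exact system at lag $n$.*

The bound does not contain $m$, and it depends on $s$ only through $\gamma$. If $s$ is the rank of $T$, then $\gamma=1$. This gives a statement about matrices in which the exponent depends on neither size nor rank.

**Corollary 3.4** *Let $A$ be a symmetric $(m,m)$-matrix of rank $r$ with entries in $[1,e^K]$, $K\ge1$. For every even $n\ge C'K^{10}$ there is a positive $(m,r)$-matrix $Z$ with $A^n=ZZ^t$. Here $C'$ is universal. In particular, the rank, the nonnegative rank and the completely positive rank of $A^n$ coincide.*

**Proof:** Let $v>0$ be the Euclidean unit Perron vector, with eigenvalue $\sigma$. The chain $T(x,y)=A_{xy}v_y/(\sigma v_x)$ is reversible for $\pi(x)=v_x^2$, and $p_1(x,y)=A_{xy}/(\sigma v_xv_y)$. Both $\sigma v_x/\sum_y v_y$ and $\sigma/(\sum_y v_y)^2$ lie in $[1,e^K]$. Hence $e^{-2K}\le p_1\le e^{2K}$. Apply Theorem 3.3 with $s=r$, and put $Z_{xi}=\sigma^{n/2}v_x\,T^{n/2}e_i(x)$. $\square$

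Without assumption (1), exactness can be restored by a small admixture of the equilibrium.

**Corollary 3.5** *Let $T$ be any finite reversible chain, let $\gamma>0$ and $0<\varepsilon\le\frac12$, and put $\pi_*=\min_x\pi(x)$. For every even $n\ge C'\gamma^{-1}\log^{10}\frac1{\varepsilon\pi_*}$ there are positive $\chi_1,\dots,\chi_s\in I_T$ with sum $\mathbb 1$ such that*
$$\chi\rho=(1-\varepsilon)T^n\Pi+\varepsilon\Pi_1 .$$

**Proof:** Let $K$ be a large constant multiple of $\log\frac1{\varepsilon\pi_*}$ and let $b=\lceil1/\gamma\rceil$. The chain $T'=(1-e^{-K})T^b+e^{-K}\Pi_1$ has the eigenvectors $\varphi_j$, satisfies (1) with $d=1$, and has $|\lambda'_{s+1}|\le\frac12$. Theorem 3.3 gives an orthonormal basis of $I_T$ with $(T')^Ne_i>0$ for some $N=O(K^{10})$. In particular $\langle e_i\rangle>0$.

Now $(T')^N=(1-\alpha)T^{bN}+\alpha\Pi_1$, where $\alpha\le Ne^{-K}\le\varepsilon/2$. Put $\alpha'=1-\sqrt{1-\varepsilon}\ge\alpha$ and $M=(1-\alpha')T^{n/2}+\alpha'\Pi_1$. For $n\ge 2bN$ we have $Me_i>0$ and $M^2=(1-\varepsilon)T^n+\varepsilon\Pi_1$. Take $\chi_i=\langle e_i\rangle Me_i$. $\square$

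**Reduction of Theorem 3.3.** The second assertion follows from the first. Indeed, $\langle e_i\rangle=\langle T^{n/2}e_i\rangle>0$, and the functions (3) have sum $T^{n/2}\Pi\mathbb 1=\mathbb 1$. Since $\langle\chi_i\rangle=\langle e_i\rangle^2$, the right side of (2) is the kernel of $T^{n/2}\Pi T^{n/2}$.

For the first assertion, replace $T$ by $T^{2b}$ with $b=d+\lceil1/\gamma\rceil$, and increase $K$ by at most a constant factor. In sections 4 and 5 we may therefore assume:

- $T=T_0^2$, where $T_0$ is reversible with density in $[e^{-K},e^K]$. In particular all $\lambda_j\ge0$.
- $\lambda_{s+1}\le\frac12$.
- $K$ is an integer exceeding a sufficiently large universal constant.

As $T$ preserves positivity, it remains to find an orthonormal basis of $I_T$ with $T^Ne_i>0$ for one $N=O(K^{10})$. All implied constants below are universal.

## 4 An approximate cluster solution

**A polynomial filter.** For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. Throughout, $k=40K$.

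**Lemma 4.1** *For every integer $h\ge1$ there is a real polynomial $f(z)=\sum_jc_jz^j$ of degree at most $J=4k^2h$ with $|f|_1\le2$, $|(1-z)f|_1\le4/h$, and*
$$|1-f(e^\vartheta)|\le2^{1-k}e^{3|\vartheta|J}\qquad\text{for all }\vartheta\in\mathbb R. \tag{4}$$

**Proof:** Let $R$ be a polynomial of degree less than $k$, with maximum modulus $R_*$ on $[0,J]$. Markov's inequality gives $|R'|\le2k^2R_*/J=R_*/(2h)$ on this interval.

For $0\le j\le J-h+1$, let $\bar R(j)$ be the average of $R$ over the block $\{j,\dots,j+h-1\}$. Every point of $[0,J]$ is within distance $h$ of all points of some block. Hence $R_*\le\max_j|\bar R(j)|+R_*/2$, and so $|R(0)|\le2\max_j|\bar R(j)|$.

By the Hahn–Banach theorem there are $b_j$ with $\sum|b_j|\le2$ and $\sum b_j\bar R(j)=R(0)$ for all such $R$. Put
$$f(z)=\frac{1+z+\dots+z^{h-1}}h\sum_jb_jz^j.$$
The two norm bounds follow, and $\sum c_jR(j)=R(0)$. Take for $R$ the Taylor polynomial of $t\mapsto e^{\vartheta t}$. On $[0,J]$ its remainder is at most $e^{|\vartheta|J}(|\vartheta|J)^k/k!\le2^{-k}e^{3|\vartheta|J}$. This gives (4). $\square$

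**Regularity in time.** The densities change slowly, also relative to their smallest entries. The first half of the next proof is a variant of Sağlam's monotonicity theorem for walks [15].

**Lemma 4.2** *There is a universal $C_0$ such that, for $C_0K^2\le n\le e^K$,*
$$|p_{n+1}-p_n|\le\frac{C_0K^2}n\,p_n\qquad\text{entrywise}.$$

**Proof:** Fix $x,y$. Let $\tilde p_t$ denote the densities of $T_0$, and let $Z_0=x,\dots,Z_l=y$ be a $T_0$-bridge of length $l\ge3$. Put $u_t=\tilde p_t(x,\cdot)$ and $w_t=\tilde p_{l-t}(\cdot,y)$. For $1\le t\le l-2$, symmetry of $\tilde p_1$ gives
$$\mathbb E\,\frac{u_{t+1}(Z_{t+1})\,w_t(Z_t)}{u_t(Z_t)\,w_{t+1}(Z_{t+1})}=\frac{\tilde p_{l+2}(x,y)}{\tilde p_l(x,y)}.$$
Take logarithms, apply Jensen's inequality and sum over $t$. The sum telescopes to four logarithms of densities, so $(l-2)\log(\tilde p_{l+2}/\tilde p_l)\ge-4K$. With $l=2j$ we obtain
$$p_{j+1}\ge e^{-2K/(j-1)}p_j\qquad(j\ge2). \tag{5}$$
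This proves the lower bound.

For the upper bound put $\beta=8K/n$ and $r_j=e^{\beta j}p_j(x,y)$. By (5), $r_j$ is nondecreasing for $j\ge n/2$. Take $f$ from Lemma 4.1 with $h=\lfloor n/(16k^2)\rfloor$. Then $J\le n/4$, and $h\ge16$ if $C_0$ is large.

Apply (4) with $e^{-\vartheta}=e^\beta\lambda_\nu$ to each positive eigenvalue. For $i\in\{n,n+1\}$ this gives
$$\Big|r_i-\sum_jc_jr_{i-j}\Big|\le2^{1-k}e^{\beta(i+3J)}\sum_\nu\lambda_\nu^{\,i-3J}|\varphi_\nu(x)\varphi_\nu(y)|\le2^{1-k}e^{17K}\le2e^{-10K}.$$
Here the last sum is at most $(p_1(x,x)p_1(y,y))^{1/2}\le e^K$. Subtracting the two relations and using monotonicity, we find
$$r_{n+1}-r_n\le\frac4h\,r_{n+1}+4e^{-10K}\le\frac8h\,r_{n+1},$$
because $r_{n+1}\ge e^{-K}$ and $h\le e^K$. Thus $p_{n+1}\le(1-8/h)^{-1}p_n$. $\square$

**Cores.** Write $Q(x,y)=\pi(x)T(x,y)$, extend $Q$ additively to pairs of sets, and put
$$\partial A=Q(A,\Omega\setminus A),\qquad\mathcal E(g)=\langle g,(I-T)g\rangle=\tfrac12\sum_{x,y}Q(x,y)(g(x)-g(y))^2.$$
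We need sets that are weakly connected to the outside and well connected inside, as in [14]. To avoid a dependence on $s$, we let the threshold vary slowly with the volume. This device goes back to Komlós and Szemerédi [8].

**Lemma 4.3** *There is a partition $\Omega=\Omega_0\cup\Omega_1\cup\dots\cup\Omega_q$, with $1\le q\le s$ and $\Omega_0$ possibly empty, such that:*

- *(i) $\pi(\Omega_i)\ge e^{-2K}$ for $i\ge1$;*
- *(ii) $Q(A,\Omega_i\setminus A)\ge\pi(A)/(100K)$ whenever $i\ge1$, $A\subset\Omega_i$ and $\pi(A)\le\pi(\Omega_i)/2$;*
- *(iii) $\partial A\ge\pi(A)/16$ for all $A\subset\Omega_0$.*

**Proof:** Let
$$\kappa(v)=\min\Big\{\frac18,\ \frac1{16}+\frac{\log(1/v)}{32K}\Big\}.$$
Call a nonempty set $A$ *sticky* if $\partial A\le\kappa(\pi(A))\pi(A)$. The set $\Omega$ is sticky. Let $\Omega_1,\dots,\Omega_q$ be a maximal disjoint family of inclusion-minimal sticky sets. The remainder $\Omega_0$ contains no sticky set, which proves (iii).

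A sticky set satisfies $\frac78\pi(A)\le Q(A,A)\le e^K\pi(A)^2$, so $\pi(A)\ge2e^{-2K}$. This proves (i). It also shows that $\kappa(v/2)=\kappa(v)+\log 2/(32K)$ for $v=\pi(\Omega_i)$.

For nonempty $A$ as in (ii), neither $A$ nor $\Omega_i\setminus A$ is sticky. As $\kappa$ is nonincreasing,
$$2Q(A,\Omega_i\setminus A)=\partial A+\partial(\Omega_i\setminus A)-\partial\Omega_i\ge\frac{\log2}{32K}\,\pi(A).$$
This gives (ii).

Finally, every $g=\sum_{i\ge1}a_i\mathbb 1_{\Omega_i}$ satisfies $\mathcal E(g)\le2\sum a_i^2\,\partial\Omega_i\le\frac14\|g\|^2$. The min-max principle yields $\lambda_q\ge\frac34$, and hence $q\le s$. $\square$

**Quadrature by geometric means.** For $g>0$ and $i\ge1$ let
$$M_i(g)=\exp\Big(\frac1{\pi(\Omega_i)}\sum_{z\in\Omega_i}\pi(z)\log g(z)\Big).$$
We use geometric means because they are multiplicative: $M_i(uw)=M_i(u)M_i(w)$.

**Lemma 4.4** *There are weights $\omega_i\ge\pi(\Omega_i)$ with the following property. If $e^{-2K}\le g\le e^{2K}$ and $\mathcal E(\sqrt g)\le\eta\langle g\rangle$, then*
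$$\Big|\langle g\rangle-\sum_{i=1}^q\omega_iM_i(g)\Big|=O\big(K\sqrt\eta+K^3\eta\big)\langle g\rangle.$$

**Proof:** We first move the mass of $\Omega_0$ to the cores. By Lemma 4.3(iii) and the max-flow min-cut theorem, there is a flow $0\le\theta(x,y)\le16Q(x,y)$, on the arcs with $x\in\Omega_0$, whose net outflow at every $x\in\Omega_0$ is $\pi(x)$. Let $\mu(y)\le16\pi(y)$ be the inflow at $y\notin\Omega_0$, and set $\omega_i=(\pi+\mu)(\Omega_i)$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{\Omega_0}\pi g-\sum_{\Omega\setminus\Omega_0}\mu g\Big|\le16\sum_{x,y}Q(x,y)|g(x)-g(y)|=O(\sqrt\eta)\langle g\rangle.$$
Since $\pi+\mu\le17\pi$, it remains to bound $\sum_{i\ge1}\sum_{\Omega_i}\pi\,|g-M_i(g)|$.

Put $\psi=\sqrt g$, and let $\psi_i$ be its $\pi$-average on $\Omega_i$. Cheeger's inequality states that a reversible chain with bottleneck ratio $\Phi$ has spectral gap at least $\Phi^2/2$ [11, Ch. 13]. Apply it to the chain on $\Omega_i$ that rejects all exits. Lemma 4.3(ii) gives
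$$V:=\sum_{i\ge1}\sum_{\Omega_i}\pi\,(\psi-\psi_i)^2=O(K^2)\,\mathcal E(\psi)=O(K^2\eta)\langle g\rangle.$$
By the Cauchy–Schwarz inequality, $\sum_i\sum_{\Omega_i}\pi\,|g-\psi_i^2|\le2\sqrt{V\langle g\rangle}$.

For $t\ge e^{-2K}$ we have $0\le t-1-\log t\le8K(t-1)^2$, as one sees separately for $t\ge\frac12$ and $t<\frac12$. Average this over $\Omega_i$ with $t=\psi/\psi_i$, and use $1-e^{-x}\le x$. The result is
$$0\le\pi(\Omega_i)\big(\psi_i^2-M_i(g)\big)\le16K\sum_{\Omega_i}\pi\,(\psi-\psi_i)^2.$$
The sum of these terms is at most $16KV$. $\square$

**Proposition 4.5** *Let $\delta=10^{-4}$. There are an integer $a=O(K^6)$ and functions $X_1,\dots,X_q\ge e^{-2K}$, with $q\le s$, such that*
$$\Big|\sum_{i=1}^qX_i(x)X_i(y)-p_{2a}(x,y)\Big|\le\delta\,p_{2a}(x,y)\qquad\text{for all }x,y. \tag{6}$$

**Proof:** Let $a=C_1K^6$ with a large integer $C_1$, and define
$$X_i(x)=\sqrt{\omega_i}\;M_i\big(p_a(x,\cdot)\big).$$
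Lemma 4.3(i) gives the lower bound on $X_i$.

Fix $x,y$ and put $u=p_a(x,\cdot)$, $w=p_a(y,\cdot)$. Then $\langle uw\rangle=p_{2a}(x,y)$ and $\sum_i\omega_iM_i(uw)=\sum_iX_i(x)X_i(y)$. By Lemma 4.2, $|Tu-u|\le\epsilon u$ and $|Tw-w|\le\epsilon w$, where $\epsilon=C_0K^2/a$.

In the following sums over pairs $(z,z')$, a prime denotes evaluation at $z'$. We have
$$\begin{aligned}\sum Q\,w\,(\sqrt{u'}-\sqrt u)^2&\le\sum Q\,w\Big(u'\log\frac{u'}u-u'+u\Big)\\&=\langle Tw-w,\,u\log u\rangle-\langle w(1+\log u),\,Tu-u\rangle\\&\le(2K+1)\,\epsilon\,\langle uw\rangle.\end{aligned}$$
By symmetry, the same bound holds for $\sum Q\,u'(\sqrt{w'}-\sqrt w)^2$. Since
$$\sqrt{uw}-\sqrt{u'w'}=\sqrt w\,(\sqrt u-\sqrt{u'})+\sqrt{u'}\,(\sqrt w-\sqrt{w'}),$$
we obtain $\mathcal E(\sqrt{uw})\le6K\epsilon\langle uw\rangle$.

Lemma 4.4 now applies to $g=uw$ with $\eta=6C_0/(C_1K^3)$. The relative error is $O(C_1^{-1/2})$, which is at most $\delta$ for large $C_1$. $\square$

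## 5 Correction to an exact solution

The entries of $p_{2a}$ can be exponentially small in $K$. A correction of (6) that is small only in operator norm could therefore destroy positivity. We construct a correction that is also small relative to every column of $p_N$.

**Proof of 3.3:** Take $a$ and $X_i$ from Proposition 4.5. Define $X:\mathbb R^q\to L^2(\pi)$ by $Xc=\sum c_iX_i$, and put $B=XX^*$. By (6), $|B-T^{2a}|\le\delta T^{2a}$ entrywise.

Take $f$ from Lemma 4.1 with $h=a/\delta$, so that $J=O(K^8)$. Put
$$F=f(T),\qquad D=F(I-B),\qquad N=C_2K^2J=O(K^{10}),$$
where $C_2$ is a large integer. As $K$ is large, $2N\le e^K$.

**Step 1: Norm bounds.** Fix $y$ and let $w=p_N(y,\cdot)$. By Lemma 4.2 and the choice of $C_2$,
$$T^jw\le2w\qquad\text{for }0\le j\le J+2a.$$
We use two pairs of norms on functions and on $\mathbb R^q$. The first pair consists of the norm of $L^2(\pi)$ and the Euclidean norm. The second is
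$$\|g\|_w=\max_x\frac{|g(x)|}{w(x)},\qquad\|c\|_w=\max_i\frac{|c_i|}{\langle X_i,w\rangle}.$$

All operator bounds in this step and the next hold for both pairs. We have $\|T^j\|\le2$ for $j\le J+2a$. Therefore $\|F\|\le4$ and $\|B-T^{2a}\|\le2\delta$. Moreover $\|X\|\le3$ and $\|X^*\|\le2$. For the weighted norms this follows from $X_i\geq0$ and $Bw\le3w$.

Since $|(1-z^{2a})f|_1\le8a/h=8\delta$, we obtain
$$\|D\|\le\|F(I-T^{2a})\|+\|F(T^{2a}-B)\|\le16\delta+8\delta=24\delta.$$

**Step 2: Positive coordinates.** Define
$$W=(I-D)^{-1}F,\qquad G=I+X^*W(I-B)WX.$$
These operators do not depend on $y$. The expansion $W=\sum_{j\ge0}(F(I-B))^jF$ shows that $W$ is self-adjoint, so $G$ is symmetric. We have $\|W\|\le8$ and $W(I-B)=(I-D)^{-1}D$. Thus
$$\|G-I\|\le2\cdot48\delta\cdot8\cdot3<\tfrac14.$$
The binomial series gives $\|G^{1/2}-I\|\le\frac12$.

Put $Y=G^{1/2}X^*$. The bound in the weighted norm implies, for every $y$ and $i$,
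$$(Yw)_i\ge\tfrac12\langle X_i,w\rangle\ge\tfrac12e^{-2K}. \tag{7}$$

**Step 3: Isometry on the slowest modes.** From now on only the first pair of norms is used. Let $V_0\subset I_T$ be spanned by the eigenvectors with $\lambda_j\ge e^{-1/J}$. By (4), every $v\in V_0$ satisfies
$$\|(I-F)v\|\le2^{1-k}e^3\|v\|\le e^{-20K}\|v\|.$$
From $FB=F-D$ we get
$$WB=I-(I-D)^{-1}(I-F).$$
Hence $v'=WBv$ satisfies $\|v'-v\|\le2e^{-20K}\|v\|$. By the definition of $G$,
$$\|Yv\|^2=\langle v,Bv\rangle+\langle v',(I-B)v'\rangle.$$
As $\|I-B\|\le1$, this differs from $\|v\|^2$ by at most $5e^{-20K}\|v\|^2$. Polar decomposition yields an isometry $Y_0:V_0\to\mathbb R^q$ with
$$\big\|Y_0-Y|_{V_0}\big\|\le5e^{-20K}.$$

In particular $\dim V_0\le q\le s$. Choose a $q$-dimensional space $V_1$ with $V_0\subset V_1\subset I_T$, and extend $Y_0$ to an isometry of $V_1$ onto $\mathbb R^q$. Let $e_1,\dots,e_q$ be the preimages of the unit vectors.

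Decompose $w=T^{N-1}p_1(y,\cdot)$ as $w_0+w_1$, with $w_0\in V_0$ and $w_1\perp V_0$. Since $e^{-(N-2)/J}\le e^{-20K}$, we have $\|w_0\|\le e^K$ and $\|w_1\|\le e^{-19K}$. Consequently
$$T^Ne_i(y)=\langle e_i,w\rangle=(Y_0w_0)_i+\langle e_i,w_1\rangle=(Yw)_i+O(e^{-19K}).$$
Together with (7), this gives
$$T^Ne_i\ge\tfrac14e^{-2K}\qquad(i=1,\dots,q). \tag{8}$$

**Step 4: Completing the basis.** If $q=s$ we are done. Otherwise let $l=s-q+1$. Choose an orthonormal basis $g_1,\dots,g_{l-1}$ of $I_T\cap V_1^\perp$ that diagonalizes the quadratic form $g\mapsto\|T^{N-1}g\|^2$. The functions $T^{N-1}g_j$ are then mutually orthogonal.

Each $g_j$ is orthogonal to $V_0$, and the Hilbert–Schmidt norm of $T$ is at most $e^K$. Hence
$$\sum_{j\ge1}\|T^{N-1}g_j\|^2\le e^{-40K}\sum_{j\ge1}\|Tg_j\|^2\le e^{-38K}. \tag{9}$$

Replace $e_q$ by the $l$ functions
$$\tilde e_i=\frac1{\sqrt l}\Big(e_q+\sum_{j=1}^{l-1}\Big(\cos\frac{2\pi ij}l+\sin\frac{2\pi ij}l\Big)g_j\Big),\qquad0\le i<l.$$
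The coefficient matrix is the orthogonal Hartley matrix. Thus these functions and $e_1,\dots,e_{q-1}$ form an orthonormal basis of $I_T$. Using $\max|Tg|\le e^K\|g\|$, we obtain from (8) and (9)
$$\sqrt l\;T^N\tilde e_i\ge\tfrac14e^{-2K}-\sqrt2\,e^{-18K}>0.$$
So $T^N$ maps every basis vector to a positive function, as required. $\square$

## 6 Examples

**Example 6.1 (Two-state torsion angles)** Let $\Omega=\{-1,1\}^L$ and $\pi\propto e^{-H}$, where changing one coordinate changes $H$ by at most $b$. Let $T$ be the heat-bath chain that resamples one uniformly chosen coordinate.

In $L$ steps, every coordinate is chosen once with probability $L!/L^L\ge e^{-L}$. Each update produces a prescribed value with probability at least $e^{-b-1}$. Hence $T^L(x,y)\ge e^{-L(b+2)}$, and the same bound holds for $\pi(y)$. So (1) holds with $d=L$ and $K=L(b+2)$.

For every such energy function and every $s\le2^L$, Theorem 3.3 gives an exact system at a lag $\operatorname{poly}(L,b)/\gamma$. This includes landscapes with exponentially many conformations and exponentially slow changes between them.

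**Example 6.2 (Lower bounds)** Let $K$ be a large integer, $m=2K$ and $\epsilon=e^{-K}$. Let $S$ be the walk on the cycle $\mathbb Z/m$ that stays with probability $\frac12$ and moves to each neighbour with probability $\frac14$. Put
$$T=(1-\epsilon)\big((1-\alpha)I+\alpha S\big)+\epsilon\Pi_1,\qquad s=m-1.$$
Then (1) holds with $d=1$. The discarded eigenvector is $(-1)^x$, with eigenvalue $\lambda_m=(1-\epsilon)(1-\alpha)$, so $\gamma\ge\alpha$.

(a) Let $e^{-K/2}\le\alpha\le\frac12$ and $1\le n\le K/(20\gamma)$. Then $\lambda_m^n\ge\frac12e^{-K/10}$. Choose $x,y$ at an even distance of at least $K-1$. A path from $x$ to $y$ needs a jump by $\Pi_1$ or at least $K-1$ steps of $S$. Hence
$$p_n(x,y)\le n\epsilon+m\binom n{K-1}\alpha^{K-1}\le Ke^{-K/2}+2K\,6^{1-K}<\lambda_m^n.$$
The left side of (2) is negative at $(x,y)$, so there is no exact system. A lag of order $K/\gamma$ is therefore necessary in general.

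(b) Positivity of the truncation is not the only obstacle. Let $\alpha=1$, so that $\gamma=1$ and $T^n\Pi=T^n$ is positive. Let $1\le n\le K/4$, and put $A_{ij}=T^n(i,j-n)$. Then $A_{ii}\ge\frac124^{-n}$. For $i\ne j$, one of $A_{ij}$ and $A_{ji}$ is at most $n\epsilon$, because $4n<m$.

Suppose that $A$ is a sum of $m-1$ nonnegative matrices of rank one. Then one summand $R$ carries at least a fraction $1/m$ of two different diagonal entries $A_{ii}$ and $A_{jj}$. It follows that
$$ne^{-K}\ge A_{ij}A_{ji}\ge R_{ij}R_{ji}=R_{ii}R_{jj}\ge\frac{2^{-K}}{16K^2},$$
which is false for large $K$. So again there is no exact system, and the exponent $n$ in Corollary 3.4 must also grow at least linearly in $K$.

## 7 Conclusion

For finite reversible chains satisfying (1), fuzzy conformations give an exact reduced Markov chain at every even lag of at least $CK^{10}(d+\gamma^{-1})$.

- The coarse matrix is stochastic and reversible, and it reproduces the dominant spectrum. Requiring these properties costs no accuracy compared with the best approximation of rank $s$.
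- The spectrum may be cut at any index. Neither a gap at the cut nor the simplex condition of [18] is needed. If the retained modes are slow compared with the lag, the membership functions are also nearly crisp.
- The best exponent of $K$ lies between $1$ and $10$. The constants in the proof are far too large for numerical use, and we do not claim an efficient algorithm. The proof does not cover non-reversible chains.
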